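# Globally Optimal Multiple-Instance Learning by Boosting Shapelets Made of Few Instances

Claude

*Autonomous unpublished manuscript*

## Abstract

Suehiro et al. (2018) formulated Multiple-Instance Learning (MIL) as soft margin maximization over infinitely many shapelets. Their weak learner finds only local optima, and their representer theorem may spread one shapelet over the entire training set. We solve the formulation globally, for every kernel and every sample. With bags of size $r$ and any integer $k$, time $r^k$ times a polynomial suffices to come within $O(1/k)$ of the optimal squared margin, using shapelets made of $k$ training instances each. The rate $1/k$ is optimal for such shapelets. The exponent $k$ cannot be improved without a matching improvement in approximating $k$-Clique. We also determine how many instances the whole classifier needs. If negative weights are allowed, an exact representer theorem holds: shapelets spanned by two training bags express everything that arbitrary shapelets express on the sample. Shapelets made of single instances, as in common heuristics for time-series classification, can be useless even at constant margin.

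## 1 Introduction

In MIL (Dietterich et al., 1997), a learner receives labeled sets of instances, called bags, and predicts the labels of new bags. Given a feature map $\Phi$ into a Hilbert space, a *shapelet* $u$ scores a bag by

$$h_u(B)=\max_{x\in B}\langle u,\Phi(x)\rangle .$$

MI-SVM (Andrews et al., 2002) learns one shapelet. MILES (Chen et al., 2006) learns a combination

$$g(B)=\sum_t w_t\,h_{u_t}(B), \tag{1}$$

where each $u_t$ is the image of one training instance.

Suehiro et al. (2018, 2020) let $u_t$ range over the whole unit ball and maximize the soft margin by boosting. Their weak learning problem is a difference of convex (DC) program, which they solve locally by the DC algorithm. They prove that its solution lies in the span of all training instances, and they take this as support for choosing shapelets among those instances.

Two questions remain. Can the formulation be solved with a guarantee on the resulting margin? How many training instances does a shapelet need?

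### 1.1 Our Contributions

We show that the two questions have the same answer. Let $\rho_*$ be the optimal soft margin and $r$ the largest bag size.

First, for every $k$ we compute a convex combination of shapelets whose squared soft margin is at least $\rho_*^2-O(1/k)$ (Theorem 6). The time is $r^k$ times a fixed polynomial. Thus, for any constant margin, the formulation has a polynomial-time approximation scheme whose exponent depends on neither the sample size nor the dimension. The weak learner can be the original DC algorithm with a different initialization. A second weak learner returns shapelets made of $k$ instances.

Next, we prove matching lower bounds. Shapelets made of $k$ instances can lose $\Omega(1/k)$ in squared margin (Theorem 2). An algorithm with exponent $o(k)$ would approximate $k$-Clique with exponent $o(k)$. An algorithm with constant exponent would imply FPT = W[1] (Corollary 8). The hardness of weak learning also holds for the Gaussian kernel.

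Finally, we determine the worst-case number of instances needed for a sample that is separable with margin $\rho$ (Theorems 1–4).

| Number of training instances | Weights $w_t\ge0$ | Real weights |
|---|---|---|
| Per shapelet, to separate the sample | $\Theta(\rho^{-2})$, even for $r=2$ | $\Theta(\min\{r,\rho^{-2}\})$ |
| In the whole classifier, for small constant training error | $\Theta(\rho^{-4})$ | $\tilde\Theta(\rho^{-2})$ |

The bound $O(r)$ in this table comes from an exact theorem that needs no margin assumption.

### 1.2 Comparison to Related Work

Sabato and Tishby (2012) bound the generalization error of (1). Their efficient learner assumes that a single shapelet is consistent with the labels, whereas we assume nothing about the labels. Exact MIL with halfspaces is NP-hard (Diochnos et al., 2012), which leaves open how the cost depends on the margin.

The function (1) also appears in multi-vector retrieval. Dhulipala et al. (2024, corrected version) approximate it within $\epsilon$ by inner products in dimension about $(r/\epsilon)^{O(1/\epsilon^2)}$. Jayaram et al. (2026) show that this exponent is nearly optimal for such embeddings. A linear classifier on an embedding is not of the form (1), so these results neither solve the soft margin problem nor bound the time needed to solve it.

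We use several known ideas:

- Guessing a small sample whose mean is close to an unknown mean is due to Maurey and to Inaba et al. (1994). Li et al. (2002) use it for consensus patterns in strings.
- Guessing the steps of an online algorithm is used for halfspaces by Diakonikolas et al. (2019).
- Theorem 1 adapts weighted stochastic subgradient descent (Lacoste-Julien et al., 2012).
- Theorem 4 uses multilevel sampling (Giles, 2008).
- The induction in Theorem 3 was suggested by the decomposition over flats of Orlik and Solomon (1980).

### 1.3 Connection to Shapelet Learning for Time Series Classification

Shapelet Learning (SL) treats a time series as the bag of its windows. Many SL methods, including the shapelet transform (Hills et al., 2014), take single training windows as shapelets. Section 6 shows that such features can lose all information about the label, whichever classifier is trained on them.

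## 2 Preliminaries

Let $K$ be a kernel with $K(x,x)\le1$. We identify an instance $x$ with $\Phi(x)$. A sample is $S=((B_1,y_1),\dots,(B_m,y_m))$, where $y_i\in\{-1,1\}$ and $1\le|B_i|\le r$. Put $P_S=\bigcup_iB_i$. Let $U$ be the unit ball. Let $U_k$ be the set of $u\in U$ that lie in the span of at most $k$ elements of $P_S$.

We call (1) a *convex classifier* if all $u_t\in U$ and $w$ is a probability vector. We call it a *signed classifier* if the weights are arbitrary reals. It *uses $L$ instances* if all its shapelets lie in the span of the same $L$ elements of $P_S$. Its margin on $(B,y)$ is $yg(B)$, and it errs if $yg(B)\le0$.

For $\nu\in(0,1]$, let $\mathcal D$ be the set of probability vectors $d$ with all $d_i\le1/(\nu m)$. The soft margin is

$$\rho(g)=\max_{\theta}\Big[\theta-\frac1{\nu m}\sum_i(\theta-y_ig(B_i))_+\Big]=\min_{d\in\mathcal D}\sum_id_iy_ig(B_i).$$

Let $\rho_*$ be its maximum over convex classifiers, and let $\rho_k$ be the maximum when all shapelets belong to $U_k$. The weak learning problem is to maximize the *edge*:

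$$\gamma(d)=\max_{u\in U}F_d(u),\qquad F_d(u)=\sum_id_iy_ih_u(B_i).$$

The minimax theorem gives

$$\rho_*=\min_{d\in\mathcal D}\gamma(d),\qquad \rho_k=\min_{d\in\mathcal D}\max_{u\in U_k}F_d(u). \tag{2}$$

Both values lie in $[0,1]$. Write $\bar v=v/\|v\|$, with $\bar0=0$. Since $F_d$ is positively homogeneous, the AM–GM inequality gives

$$F_d(\bar v)\ge\sqrt{(2F_d(v)-\|v\|^2)_+}. \tag{3}$$

Given $d$, fix a maximizer $u^*$ of $F_d$. In each positive bag, fix a *witness* $x_i^*$ attaining $h_{u^*}(B_i)$. Define

$$p^*=\sum_{y_i=1}d_ix_i^*,\qquad N(v)=\sum_{y_i=-1}d_ih_v(B_i).$$

Then

$$F_d(v)\ge\langle v,p^*\rangle-N(v), \tag{4}$$

with equality when $v$ is a nonnegative multiple of $u^*$.

## 3 Representer Theorems

All proofs not given in the main text are in the supplementary materials.

**Theorem 1 (Sparse Representer Theorem).** *For every $k\ge1$ and every $d$, some $u\in U_k$ satisfies $F_d(u)\ge\sqrt{(\gamma(d)^2-4/(k+2))_+}$. Consequently,*

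$$\rho_k^2\ge\rho_*^2-\frac4{k+2}.$$

Once the witnesses are fixed, the right-hand side of (4) is concave. Each stochastic subgradient step on it adds one instance. The next theorem shows that the resulting rate is optimal.

**Theorem 2.** *Let $k\ge1$. The following hold for the linear kernel.*

*(a) There are two oppositely labeled bags of size at most $k+2$ that one shapelet separates with margin $(8k+10)^{-1/2}$, while $h_u$ takes the same value on both for every $u\in U_k$.*

*(b) For each $\theta\in[0,1)$, there is a sample with $r=2$ such that, for every $\nu$, we have $\rho_k\le\theta$ and $\rho_*^2\ge\theta^2+(1-\theta^2)/(82k)$.*

Part (a) applies to signed classifiers too, but it needs bags of size about $k$. This is unavoidable.

**Theorem 3 (Two-Bag Representer Theorem).** *For every sample and every signed classifier $g$, there is a signed classifier $g'$ with $g'(B_i)=g(B_i)$ for all $i$, each of whose shapelets lies in the span of two training bags. In particular, its shapelets can be taken in $U_{2r}$.*

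One bag does not suffice. In $\mathbb R^4$, let $B_i=\{\pm(e_i+e_{i+1})/\sqrt2\}$, with indices modulo 4. The sum $\sum_i(-1)^ih_u(B_i)$ vanishes on the span of each bag, but not at $u=(1,1,-1,-1)$. Note also that Theorem 3 does not bound the weights of $g'$, so it gives no margin guarantee.

Prediction takes one kernel evaluation per test instance for each training instance that the classifier uses. We therefore count these instances as well.

**Theorem 4.** *(a) Let $g$ be a convex classifier and $\epsilon,\zeta\in(0,1/2]$. Then $g$ can be approximated within $\epsilon$, on all but a $\zeta$ fraction of the sample, by each of the following:*

- *a convex classifier using $O(\epsilon^{-4}\log(1/\zeta))$ instances;*
- *a signed classifier with $\sum_t|w_t|=O(\log(1/\epsilon))$ using $O(\epsilon^{-2}\log^2(1/\epsilon)\log(1/\zeta))$ instances.*

*(b) For every integer $q\ge1$, there is a sample that a convex classifier separates with margin $1/(30q)$, on which every convex classifier using at most $q^4/100$ instances has training error at least $0.4$.*

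By Theorem 2(a), the bound for signed classifiers is optimal up to logarithms.

## 4 Algorithms

One step of the DC algorithm replaces the contribution of the positive bags by a linear function $\langle u,p\rangle$. It then maximizes $\langle u,p\rangle-N(u)$ over $U$. By homogeneity, a solution is $\bar v_p$, where

$$v_p=\arg\max_v\ \langle v,p\rangle-N(v)-\tfrac12\|v\|^2. \tag{5}$$

This is a convex quadratic program (QP) in the span of $P_S$. Put $d_+=\sum_{y_i=1}d_i$.

> **Algorithm 1: DC algorithm with a random start**
>
> 1. Draw $k$ positive bags independently with probabilities $d_i/d_+$. Pick a uniformly random instance $z_t$ from each.
> 2. Set $p=(d_+/k)\sum_tz_t$, or $p=0$ if $d_+=0$.
> 3. Return $\bar v_p$. Further DC steps may follow, since they never decrease the edge.

> **Algorithm 2: Sparse weak learner**
>
> 1. Set $v_1=0$.
> 2. For $t=1,\dots,k$, draw $i\sim d$. If $y_i=1$, let $z_t$ be uniform in $B_i$. Otherwise let $z_t=-x$, where $x\in B_i$ attains $h_{v_t}(B_i)$. Set $v_{t+1}=v_t+\frac2{t+1}(z_t-v_t)$.
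> 3. Return the one of $\bar v_1,\dots,\bar v_{k+1}$ with the largest edge.

Suehiro et al. also consider the feasible set $\hat U=\{\sum_{z\in P_S}\alpha_zz:\|\alpha\|_1\le1\}$, which they use for their reported experiments. The next theorem covers both feasible sets.

**Theorem 5.** *Fix a sample, a distribution $d$, and $k\ge1$.*

*(a) With probability at least $r^{-k}/2$, Algorithm 1 returns $u$ with $F_d(u)\ge\sqrt{(\gamma(d)^2-2/k)_+}$.*

*(b) With probability at least $r^{-k}/2$, Algorithm 2 returns $u\in U_k$ with $F_d(u)\ge\sqrt{(\gamma(d)^2-8/k)_+}$.*

*(c) A point $u\in\hat U$ with $F_d(u)\ge\max_{\hat U}F_d-1/k$ can be found by solving $(2|P_S|^2)^k$ convex QPs.*

In (a) and (b), $r$ only needs to bound the size of the positive bags.

We now boost with capped exponential weights. Let $T=\lceil4k^2\ln(e/\nu)\rceil$. In round $t$, set

$$d^t=\arg\min_{d\in\mathcal D}\ \sum_{s<t}F_d(u_s)+2k\sum_id_i\ln(md_i).$$

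Let $u_t$ be the best of $\lceil2r^k\ln(T/\delta)\rceil$ runs of the weak learner on $d^t$. Output $g=\frac1T\sum_th_{u_t}$, or output $0$ if this average has negative soft margin.

**Theorem 6 (Global Optimization).** *With Algorithm 1 as the weak learner, with probability at least $1-\delta$ the output is a convex classifier satisfying*

$$\rho(g)\ge0,\qquad \rho(g)^2\ge\rho_*^2-\frac4k .$$

*It solves $O(r^kT\log(T/\delta))$ convex QPs. With Algorithm 2, the same holds with $10/k$ in place of $4/k$, and all shapelets lie in $U_k$. The cost is then $r^k\,\mathrm{poly}(m,r,k,\log(1/\nu),\log(1/\delta))$ real operations and kernel evaluations.*

In particular, a $(1-\epsilon)$ fraction of the optimal margin is reached with $k=O(1/(\epsilon\rho_*^2))$.

## 5 Hardness of the Optimization Problem

Let $G$ be a graph whose vertex set $V$ is split into $k$ nonempty classes $V_1,\dots,V_k$. Let $\omega$ be the size of its largest clique with at most one vertex in each class.

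**Theorem 7.** *The following samples can be built from $G$ in polynomial time.*

*(a) A sample for the linear kernel with two properties. If $\omega=k$, one shapelet separates it with margin $(192(k+1))^{-1/2}$. If $\omega\le k/2$, then $\rho_*=0$ for every $\nu$, and every convex classifier has training error at least $1/2-\omega/k$.*

*(b) A sample for a fixed Gaussian kernel such that, for uniform $d$, we always have $\gamma(d)\le\sqrt\omega/(4k)$, and $\gamma(d)\ge1/(16\sqrt k)$ if $\omega=k$.*

**Corollary 8.** *Suppose that an algorithm takes $k$ and a sample of description length $s$, and returns a convex classifier with $\rho(g)\ge\sqrt{(\rho_*^2-1/k)_+}$. Let $f$ and $f'$ denote computable functions.*

*(a) If it runs in time $f(k)s^{o(k)}$, then $n$-vertex graphs with a $k$-clique can be distinguished from those with no clique larger than $k/64$ in time $f'(k)n^{o(k)}$.*

*(b) If it runs in time $f(k)s^{O(1)}$, then FPT = W[1].*

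*(c) If it runs in time $s^{O(k^{1-c})}$ for some $c\in(0,1)$, then 3-SAT with $n$ clauses is solvable in time $2^{n^{1-c+o(1)}}$.*

*The same conclusions hold for weak learning with the Gaussian kernel to edge $\sqrt{(\gamma(d)^2-1/k)_+}$, and for weak learning over $\hat U$ to additive error $1/k$. Randomized algorithms give the randomized conclusions.*

We state these as implications and do not assume the Exponential Time Hypothesis, whose refutation has been announced (OpenAI, 2026). The sparse-instance running time quoted by Koana et al. (2026) is $2^{O(n/\sqrt{\log n})}$, which is much larger than the time in (c). The corollary concerns algorithms that output convex classifiers or weak hypotheses. It leaves open the complexity of learning with other kinds of predictors.

## 6 Consequences for SL

A time series of length $L$ has $L-\ell+1$ windows of length $\ell$. Theorem 6 therefore reaches a $(1-\epsilon)$ fraction of the optimal margin in time $L^{O(1/(\epsilon\rho_*^2))}$ times a polynomial, for any kernel and any $\ell$. By the definition of $\rho(g)$, fewer than $\nu m$ training series have margin below $\rho(g)$. The margin bounds of Sabato and Tishby (2012) thus apply to a classifier whose margin is provably near optimal.

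Single training windows admit no such guarantee.

**Proposition 9.** *For all $k,n\ge1$, there is a distribution on one-hot encoded symbol sequences with the following properties, for $\ell=1$ and a fixed Gaussian kernel. One shapelet separates it with margin $(8k+10)^{-1/2}$. For every sample of size $m$, every classifier that is a function of the features $(h_u(B))_{u\in U_k}$ has generalization error at least $\frac12(1-m/n)$.*

For $k=1$, the margin exceeds $0.23$. The features then include those of MILES and determine the Euclidean distances to all training windows of length $\ell$.

## A Supplementary materials

### A.1 Proof of Theorems 1 and 5(b)

Write $F=F_d$ and $\gamma=\gamma(d)$. Consider the *ideal run* of Algorithm 2, which picks the witness whenever it draws a positive bag. Continue it for one extra step. Put

$$M=\max_{t\le k+1}\big(2F(v_t)-\|v_t\|^2\big).$$

By (3) and $v_1=0$, we have $0\le M\le\gamma^2$.

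Let $q_t=2\langle v_t,z_t\rangle-\|v_t\|^2$. Given the past, $\langle v_t,z_t\rangle$ has mean $\langle v_t,p^*\rangle-N(v_t)$. So (4) gives $\mathbb Eq_t\le\mathbb EM$.

Given the past, $\langle u^*,z_t\rangle$ has mean at least $\langle u^*,p^*\rangle-N(u^*)=\gamma$. Since $v_{k+2}$ is a fixed convex combination of the $z_t$, it follows that $\mathbb E\|v_{k+2}\|^2\ge\gamma^2$.

Let $s_t=t(t+1)/2$ and $\beta_t=2t/(t+1)\le\min\{t,2\}$. Expanding the update gives

$$s_t\|v_{t+1}\|^2-s_{t-1}\|v_t\|^2=tq_t+\beta_t\|z_t-v_t\|^2=(t-\beta_t)q_t+\beta_t\|z_t\|^2 .$$

The right-hand side has mean at most $t\,\mathbb EM+2$. Sum over $t\le k+1$ and divide by $s_{k+1}$ to obtain

$$\gamma^2\le\mathbb EM+\frac4{k+2}.$$

Each $\bar v_t$ with $t\le k+1$ lies in $U_k$. Thus (3) and (2) prove Theorem 1.

By Markov's inequality, $\gamma^2-M\le8/k$ with probability at least $1/2$ over the drawn indices. Given the indices, the actual run agrees with the ideal run with probability at least $r^{-k}$. This proves Theorem 5(b). ∎

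### A.2 Proof of Theorem 2 and Proposition 9

In both parts of Theorem 2, we first describe instances $x\in\mathbb R^t$ and then replace each by $(x,1)/\sqrt2$. We write a shapelet as $(w,b)$. If it belongs to $U_k$, then $w$ has at most $k$ nonzero coordinates.

**(a)** Let $t=k+1$. The negative bag is $\{e_1,\dots,e_t\}$, and the positive bag contains $0$ in addition. The unit vector proportional to $(-2,\dots,-2,1)$ has margin $(2(4t+1))^{-1/2}$. For a shapelet in $U_k$, some $w_j$ is zero. Then $0$ and $e_j$ receive the same score, and so do the two bags.

**(b)** Let $t=2k$. For every $(i,j)\in[t]^2$, take a negative bag $\{e_i,e_j\}$ and a positive bag $\{e_i/2\}$. The unit vector proportional to $(-4,\dots,-4,3)$ has margin $\rho_0$, where $\rho_0^2=1/(64k+18)\ge1/(82k)$.

Write $w_i^+$ and $w_i^-$ for the positive and negative parts of $w_i$. We have

$$\max\{w_i,w_j\}\ge w_i^+-w_i^-\mathbf 1[w_j\ne0].$$

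If at most half of the coordinates of $w$ are nonzero, averaging gives $\mathbb E\max\{w_i,w_j\}\ge\frac12\mathbb Ew_i$. Hence every shapelet in $U_k$ has edge at most $0$ under uniform $d$.

Now replace each instance $x$ of a bag with label $y$ by $(\sqrt{1-\theta^2}\,x,\theta y)$. The uniform edge on $U_k$ becomes at most $\theta$. Combining the separating shapelet with the new coordinate gives margin $\sqrt{\theta^2+(1-\theta^2)\rho_0^2}$. ∎

**Proposition 9.** Take $k+1$ normal symbols and $n$ abnormal symbols, and let the label be uniform. Each sequence lists all normal symbols and then one more symbol. The last symbol is a fixed normal one if $y=-1$, and a uniform abnormal one if $y=1$.

Choose the bandwidth so that distinct symbols have kernel value $1/2$. Then $\Phi(a)=(e_0+e_a)/\sqrt2$ is a feature map on the alphabet. The unit vector proportional to $e_0-2\sum_{a\text{ normal}}e_a$ has the stated margin.

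With probability at least $1-m/n$, the abnormal symbol of a positive test sequence is absent from the sample. Any $u\in U_k$ then gives it the same score as some normal symbol not used by $u$. All features of that sequence therefore equal those of the negative sequence. ∎

### A.3 Proof of Theorem 3

We work in the finite-dimensional space $E=\operatorname{span}P_S$. By linear duality, it suffices to prove the following claim:

> If $F(u)=\sum_ic_ih_u(B_i)$ vanishes on $\operatorname{span}(B_i\cup B_j)$ for all $i,j$, then $F$ vanishes on $E$.

For a finite nonempty $A\subset E$, write $\sigma_A(u)=\max_{a\in A}\langle u,a\rangle$. For a subspace $X$, let $\mathcal L(X)$ be the linear span of the functions $\sigma_A$ with $A-A\subset X$. Thus $\mathcal L(\{0\})$ is the space of linear functions. Let $\Pi_X$ denote orthogonal projection onto $X$. We use two linear operations.

**Restriction.** Let $R_Wf=f\circ\Pi_W$. Since $R_W\sigma_A=\sigma_{\Pi_WA}$, this maps $\mathcal L(X)$ into $\mathcal L(\Pi_WX)$. If $f\in\mathcal L(X)$ and $X\subset W$, then $f-R_Wf$ is linear, because each relevant $A$ is a translate of $\Pi_WA$.

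**Passing to a face.** Let

$$D_wf(u)=\lim_{\lambda\to\infty}\big(f(u+\lambda w)-\lambda f(w)\big).$$

Then $D_w\sigma_A=\sigma_{A'}$, where $A'$ is the set of maximizers of $\langle w,\cdot\rangle$ in $A$. So $D_w$ maps $\mathcal L(X)$ into $\mathcal L(X\cap w^\perp)$. It is the identity on $\mathcal L(X)$ when $w\perp X$.

Write $F=\sum_{X\in\mathcal A}f_X$ with $f_X\in\mathcal L(X)$. Here $\mathcal A$ is a nonempty finite set of distinct subspaces, each contained in the span of one bag. Such a representation exists by the definition of $F$. Choose one that minimizes the largest dimension $q$ in $\mathcal A$, and then minimizes the number of members of dimension $q$. Suppose that $q\ge1$.

**Step 1: isolate one subspace.** Fix $X_0\in\mathcal A$ of dimension $q$. Each $X\in\mathcal A$ with $\Pi_{X_0}X=X_0$ has dimension $q$. It is therefore the graph of a linear map $T_X:X_0\to X_0^\perp$. Among these subspaces, choose $X_1$ with the largest Frobenius norm $\|T_{X_1}\|_{\mathrm F}$. Put $W=X_0+X_1$. We claim that

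$$X_1\not\subset\Pi_WX\qquad\text{for all }X\in\mathcal A\setminus\{X_1\}. \tag{6}$$

Suppose that $X_1\subset\Pi_WX$ for some $X\in\mathcal A$. Comparing dimensions gives $\Pi_WX=X_1$. Since $X_0\subset W$, we get $\Pi_{X_0}X=X_0$. So $X$ is a graph, and $\Pi_WT_X=T_{X_1}$. It follows that

$$\|T_X\|_{\mathrm F}^2=\|T_{X_1}\|_{\mathrm F}^2+\|T_X-T_{X_1}\|_{\mathrm F}^2 .$$

Maximality forces $X=X_1$, which proves (6).

**Step 2: remove that subspace.** The space $W$ lies in the span of two bags, so $R_WF=0$. Let $D$ be the composition of the operations $D_w$ over a basis of $X_1^\perp$. It fixes $R_Wf_{X_1}\in\mathcal L(X_1)$. Applying it to $R_WF=0$ gives

$$R_Wf_{X_1}=-\sum_{X\ne X_1}DR_Wf_X,\qquad DR_Wf_X\in\mathcal L(X_1\cap\Pi_WX).$$

By (6), each $X_1\cap\Pi_WX$ is a proper subspace of $X_1$. Also, $f_{X_1}-R_Wf_{X_1}$ is linear. We can therefore replace $X_1$ in the representation by finitely many of its proper subspaces. This contradicts minimality.

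Hence $q=0$ and $F$ is linear. It vanishes at every training instance, so it vanishes on $E$. ∎

### A.4 Proof of Theorem 4

**Lemma 1.** *For $u\in U$ and $j\ge0$, there is $u^{(j)}\in U_{4^j}$ such that $|h_u(B_i)-h_{u^{(j)}}(B_i)|\le2^{-j}$ for all $i$. One may take $u^{(0)}=0$.*

*Proof.* Start with $X=\{0\}$. While some $x\in P_S$ has $|\langle u-\Pi_Xu,x\rangle|>2^{-j}$, add $x$ to the span $X$. Each addition increases $\|\Pi_Xu\|^2$ by more than $4^{-j}$, so there are fewer than $4^j$ additions. Take $u^{(j)}=\Pi_Xu$. ∎

**(a)** Write $g=\mathbb E\,h_u$, where $u$ is drawn according to the weights of $g$. Let $J=\lceil\log_2(2/\epsilon)\rceil$. Then $g_J=\mathbb E\,h_{u^{(J)}}$ is within $\epsilon/2$ of $g$ on the sample.

For the convex classifier, average $O(\epsilon^{-2}\log(1/\zeta))$ independent draws of $h_{u^{(J)}}$. Each draw uses $O(\epsilon^{-2})$ instances.

For the signed classifier, write

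$$g_J=\sum_{j=1}^J\mathbb E\big[h_{u^{(j)}}-h_{u^{(j-1)}}\big].$$

The $j$th difference has absolute value at most $3\cdot2^{-j}$ on the sample. Estimate its mean from $T_j=\lceil72J4^{-j}\epsilon^{-2}\ln(2/\zeta)\rceil$ independent draws. The total weight is at most $2J$. The number of instances is at most $\sum_j2\cdot4^jT_j=O(J^2\epsilon^{-2}\log(1/\zeta))$.

In both cases, Hoeffding's inequality shows that on each training bag the estimate is within $\epsilon/2$ of $g_J$ with probability at least $1-\zeta$. Some outcome therefore fails on at most a $\zeta$ fraction of the bags.

**(b)** Let $T=200q^2$. Take orthonormal vectors $v_t$ and $e_{tj}$ for $t\in[T]$ and $j\in[q^2]$. For nonnegative integers $b=(b_t)$ and indices $\mathbf j=(j_t)$, define

$$B^-(b)=\{0\}\cup\Big\{e_{tj},\ \tfrac{b_t}{q}v_t+e_{tj},\ \tfrac{b_t+1}{q}v_t\ :\ t\in[T],\ j\in[q^2]\Big\},$$

$$B^+(b,\mathbf j)=B^-(b)\cup\Big\{\tfrac{b_t+1}{q}v_t+e_{tj_t}\ :\ t\in[T]\Big\}.$$

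Replace every instance $x$ by $(x,1)/\sqrt6$.

Draw the label and all $j_t$ uniformly and independently. Draw the $b_t$ independently with

$$\Pr[b_t=i]=\frac{\min\{i,2q-i\}^2}{Z}\quad(0\le i\le2q),\qquad Z=\frac{2q^3+q}3 .$$

The bag is $B^+(b,\mathbf j)$ or $B^-(b)$ according to the label. All its instances have norm at most one.

*A classifier with large margin.* The shapelets

$$u_t=\tfrac13\Big(v_t+\tfrac1q\sum_je_{tj},\ -1-\tfrac3{2q}\Big)$$

belong to $U$. On a bag with label $y$, the average of the $h_{u_t}$ equals

$$\frac1{3\sqrt6\,q}\Big(\frac1T\sum_tb_t-q+\frac y2\Big).$$

By Hoeffding's inequality, $|\frac1T\sum_tb_t-q|\le1/4$ except with probability $2e^{-6.25}<0.004$. On this event the margin is at least $1/(30q)$. All probabilities are rational, so we can take a sample whose empirical distribution is the distribution conditioned on this event.

*Classifiers using few instances.* Let $g$ be a convex classifier using $L$ instances. Call a coordinate $e_{tj}$ *used* if it occurs in one of them. At most $L$ such coordinates are used, and $g$ ignores the others. Let $I=\{t:e_{tj_t}\text{ is used}\}$. This set is independent of $b$, and $\mathbb E|I|\le L/q^2$.

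After the unused coordinates are deleted, $B^+(b,\mathbf j)$ lies in the convex hull of $B^-(b+\mathbf 1_I)$. There are three cases to check:

- The instances of $B^-(b)$ lie on segments between instances of $B^-(b+\mathbf 1_I)$.
- For $t\in I$, the extra positive instance belongs to $B^-(b+\mathbf 1_I)$.
- For $t\notin I$, the extra positive instance becomes $\frac{b_t+1}qv_t$, which also belongs to it.

Since the weights of $g$ are nonnegative,

$$g(B^+(b,\mathbf j))\le g(B^-(b+\mathbf 1_I)).$$

For the law $\pi$ of $b_t$, we have $\sum_i(\sqrt{\pi_i}-\sqrt{\pi_{i-1}})^2=2q/Z\le3/q^2$. Squared Hellinger distance is subadditive over products, and its square root bounds total variation. So, given $I$, the laws of $b$ and $b+\mathbf 1_I$ are within total variation $\sqrt{3|I|}/q$. Therefore

$$\Pr[g(B^+)>0]\le\Pr[g(B^-)>0]+\sqrt{3L}/q^2 .$$

For $L\le q^4/100$, the training error is at least $\frac12-\frac{\sqrt3}{20}-0.004>0.4$. ∎

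### A.5 Proof of Theorems 5(a), 5(c) and 6

**Lemma 2.** *Let $C$ be a closed convex set and let $f$ be a continuous 1-strongly convex function on $C$. If $v$ maximizes $\langle\cdot,p\rangle-f$ over $C$, then for every $v^*\in C$,*

$$\langle v,p^*\rangle-f(v)\ge\langle v^*,p^*\rangle-f(v^*)-\tfrac12\|p-p^*\|^2 .$$

*Proof.* Optimality and strong convexity give

$$\langle v,p\rangle-f(v)\ge\langle v^*,p\rangle-f(v^*)+\tfrac12\|v-v^*\|^2 .$$

Add $\langle v,p^*-p\rangle$ to both sides. Then use $\langle v-v^*,p^*-p\rangle+\frac12\|v-v^*\|^2\ge-\frac12\|p-p^*\|^2$. ∎

**Theorem 5(a).** If Algorithm 1 always picked the witness, $p$ would be an average of $k$ independent vectors of norm at most one with mean $p^*$. Then $\mathbb E\|p-p^*\|^2\le1/k$, so $\|p-p^*\|^2\le2/k$ with probability at least $1/2$. Given the drawn bags, the algorithm picks all witnesses with probability at least $r^{-k}$.

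Apply Lemma 2 to (5), with $f=N+\frac12\|\cdot\|^2$ and $v^*=\gamma(d)u^*$. By (4),

$$2F_d(v_p)-\|v_p\|^2\ge\gamma(d)^2-\|p-p^*\|^2 .$$

Now apply (3). ∎

**Theorem 5(c).** Define $u^*$ and $p^*$ from a maximizer over $\hat U=\operatorname{conv}(\pm P_S)$. By the same variance bound, some average $v_0$ of $k$ elements of $\pm P_S$ has $\|v_0-u^*\|^2\le1/k$. Likewise, some $p$ equal to $d_+$ times an average of $k$ instances has $\|p-p^*\|^2\le1/k$.

Enumerate all candidate pairs $(v_0,p)$. For each, maximize $\langle v,p\rangle-N(v)-\frac12\|v-v_0\|^2$ over $\hat U$, and keep the solution with the largest edge. For the pair identified above, Lemma 2 and (4) give $F_d(v)\ge F_d(u^*)-1/k$. ∎

**Theorem 6.** Put $\beta=\sqrt{(\rho_*^2-c/k)_+}$, with $c=2$ for Algorithm 1 and $c=8$ for Algorithm 2. By (2), $\gamma(d^t)\ge\rho_*$. Theorem 5 and a union bound then give $F_{d^t}(u_t)\ge\beta$ for all $t$, with probability at least $1-\delta$.

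We use the standard bound for follow-the-regularized-leader (Shalev-Shwartz, 2012, Theorem 2.11). With convex 1-Lipschitz losses and a $\sigma$-strongly convex regularizer of range $\Delta$, its regret over $T$ rounds is at most $\Delta+T/\sigma$. Here, for the 1-norm, $\sigma=2k$ and $\Delta\le2k\ln(1/\nu)$. Hence

$$\min_{d\in\mathcal D}\frac1T\sum_tF_d(u_t)\ge\beta-\frac{2k\ln(1/\nu)}T-\frac1{2k}\ge\beta-\frac1k .$$

Finally, $(\beta-1/k)_+^2\ge\beta^2-2/k$. Each $d^t$ is computed by sorting and capping exponential weights, which gives the stated costs. ∎

### A.6 Proof of Theorem 7 and Corollary 8

Define the following set of vectors in $\{0,1\}^V$:

$$A=\{0\}\cup\{e_v:v\in V\}\cup\{e_v+e_{v'}:v\ne v'\text{ nonadjacent}\}.$$

**Theorem 7(a).** Take the positive bags $B_i=\{e_v:v\in V_i\}$ for $i\in[k]$, and $k$ copies of the negative bag $B_0=\frac34A$. Replace every instance $x$ by $(x,1)/\sqrt3$.

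Suppose $C$ is a clique with one vertex in each class. Then the vector $(\mathbf 1_C,-7/8)$ has margin $1/(8\sqrt3)$ on every bag and norm at most $\sqrt{k+1}$. This proves the first property.

For any shapelet $u=(w,b)$, put

$$M=\max_{a\in A}\langle w,a\rangle\ge0,\qquad I=\{i:\max_{v\in V_i}w_v>M/2\}.$$

Two distinct vertices with $w_v,w_{v'}>M/2$ must be adjacent, so $|I|\le\omega$. Also, $\max_{v\in V_i}w_v\le\frac M2(1+\mathbf 1[i\in I])$. For a convex classifier $g=\mathbb E\,h_u$, this gives

$$\sqrt3\,\big(g(B_i)-g(B_0)\big)\le\tfrac12\mathbb E\big[M\mathbf 1[i\in I]\big]-\tfrac14\mathbb EM . \tag{7}$$

If $\omega\le k/2$, the sum of (7) over $i$ is at most zero. So the uniform edge is at most zero, and $\rho_*=0$.

Moreover, $\sum_i\mathbb E[M\mathbf 1[i\in I]]\le\omega\,\mathbb EM$. By (7), at most $2\omega$ indices have $g(B_i)>g(B_0)$. Hence $g$ errs either on all $k$ negative bags or on at least $k-2\omega$ positive bags. ∎

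**Theorem 7(b).** Let $Q=(16k)^2$. For each $c\in[Q]$, take the following $8k$ bags:

- four positive copies of $\{0\}\cup\{e_v:v\in V_i\}$ for each $i$;
- $3k$ negative copies of $A$;
- $k$ negative copies of $\{0\}$.

In group $c$, replace each vector $a$ by $x=(a,\sqrt{2-\|a\|^2}\,e'_c)$, where the $e'_c$ are new coordinates. Use $K(x,x')=2^{-\|x-x'\|^2/2}$. Then

$$K(x,x')=\tfrac14\,2^{\langle a,a'\rangle}+\mathbf 1[c=c']\,\tfrac14\,2^{\langle a,a'\rangle}\Big(2^{\sqrt{(2-\|a\|^2)(2-\|a'\|^2)}}-1\Big).$$

Both terms are positive semidefinite kernels. The first has feature map $\frac12(\prod_{v\in J}a_v)_{J\subset V}$. The second has features of norm at most one, lying in orthogonal spaces for different $c$.

Let $u\in U$ have components $u_c$ in those spaces. They change the edge by at most $\frac1Q\sum_c\|u_c\|\le1/(16k)$. Write $w_v$ and $w_{vv'}$ for the coefficients of $u$ on the first feature map, and define

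$$m_i=\max\{0,\max_{v\in V_i}w_v\},\qquad M=\max\{0,\ w_v,\ w_v+w_{v'}+w_{vv'}\}.$$

The maximum defining $M$ runs over all vertices and all nonadjacent pairs. Without the components $u_c$, the edge equals

$$\frac14\Big(\frac1k\sum_im_i-\frac34M\Big). \tag{8}$$

If $\omega=k$, put $w_v=1/\sqrt k$ on the clique and set everything else to zero. The edge is then $1/(16\sqrt k)$.

In general, choose a maximizing vertex from each class with $m_i>3M/4$. Suppose this gives $n_1$ vertices, with $n_2$ nonadjacent pairs among them. Then (8) is at most $n_1M/(16k)$. Each such pair has $w_{vv'}<-M/2$. Turán's theorem, applied to the complement graph, gives $n_1+2n_2\ge n_1^2/\omega$. Therefore

$$1\ge\tfrac9{16}M^2n_1+\tfrac14M^2n_2\ge\frac{M^2n_1^2}{8\omega}.$$

The edge is thus at most $(\sqrt{8\omega}+1)/(16k)\le\sqrt\omega/(4k)$. ∎

**Corollary 8.** Run the algorithm with accuracy parameter a large constant times $k$, and evaluate its output. By Theorem 7, this distinguishes $\omega=k$ from $\omega\le k/64$.

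For $\hat U$, use the sample of Theorem 7(a). The vector $(\mathbf 1_C,-7/8)$ is a combination of its instances with coefficients of 1-norm $O(k)$. The optimal uniform edge over $\hat U$ is therefore $\Omega(1/k)$ in the first case and $0$ in the second.

An ordinary Clique instance is put in partitioned form by taking $k$ copies of its vertex set. Copies in different classes are joined when the original vertices are adjacent. This proves (a).

Part (b) follows because distinguishing graphs with a $k$-clique from graphs with no clique larger than $k/C$ is W[1]-hard for every constant $C>1$ (Lin, 2021).

For (c), 3-SAT with $n$ clauses has a probabilistically checkable proof with $\log_2(n\,\mathrm{polylog}\,n)$ random bits, $O(1)$ queries and perfect completeness (Dinur, 2007). Its soundness can be reduced to $1/64$ by an expander walk of constant length. The graph of Feige et al. (1996) has one class of accepting views for each random string, and joins consistent views. It has $k=n\,\mathrm{polylog}\,n$ classes of constant size. Satisfiable formulas give $\omega=k$, and unsatisfiable ones give $\omega\le k/64$. Since $s=\mathrm{poly}(n)$, the claim follows. ∎
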